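# Training Kernel SVMs with Õ((C/ε)^{5/12}) Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutting-plane training of an SVM sees the data only through most violated constraints of the 1-slack program. For a kernel bounded by one, the known guarantee is that $O(C/\epsilon)$ such constraints suffice. Accelerated methods need $O(\sqrt{C/\epsilon})$ iterations, but they use stronger access to the data. We give a randomized algorithm that trains a binary hinge-loss SVM without offset from $\tilde O((C/\epsilon)^{5/12})$ most violated constraints, independent of the sample size and the dimension. For general sets of label vectors with general bounded losses, we show that $\tilde O(\sqrt{C/\epsilon})$ constraints suffice. For methods that stay in the span of their cutting planes, the latter bound is tight up to logarithms, while the hinge loss requires $\Omega((C/\epsilon)^{1/3})$ constraints (for $C\ge16$ and $\epsilon\le1/128$). All bounds count cutting planes, not running time.

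## 1 Introduction

The solution of a kernel SVM can have as many support vectors as there are training examples. Joachims and Yu [1] observed that cutting-plane training nevertheless confines it to a small subspace, namely the span of the cutting planes. Their Cutting-Plane Subspace Pursuit (CPSP) algorithm approximates this subspace with a few basis vectors. The number of planes is therefore the central quantity of their approach. It counts the passes over the data, and it bounds the dimension of the subspace.

Let $\kappa=C/\epsilon$, where $C$ is the regularization parameter and $\epsilon$ is the precision. The analysis in [1] rests on the $O(\kappa)$ bound of [2, 3, 4]. This is the optimal order for black-box minimization of a general Lipschitz risk with a quadratic regularizer [5]. Faster rates have been obtained by replacing the most violated constraint with computations that give real weights to individual examples [6, 7].

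This paper shows that most violated constraints are enough to go below even the accelerated rate $\sqrt\kappa$. For kernels with $K(x,x)\le1$, we prove the following bounds on the number of planes.

| Problem | Previous upper bound | Upper bound | Lower bound for span methods |
|---|---|---|---|
| Binary SVM, hinge loss | $O(\kappa)$ | $\tilde O(\kappa^{5/12})$, randomized | $\Omega(\kappa^{1/3})$ |
| General label sets and losses | $O(\kappa)$ | $\tilde O(\kappa^{1/2})$ | $\Omega(\kappa^{1/2})$ |

The upper bounds assume $C\ge1\ge\epsilon$, and the lower bounds assume $C\ge16$ and $\epsilon\le1/128$. The main result is the exponent $5/12$. By the second row, a span method can reach it only by using the structure of the hinge loss. We do not determine the optimal exponent for the hinge loss, which lies between $1/3$ and $5/12$ for span methods.

## 2 Related Work

The 1-slack algorithm [2, 4] and the bundle method BMRM [3] request each new constraint at the minimizer of the current model. Saha, Zhang and Vishwanathan [6] prove $\Omega(1/\epsilon)$ lower bounds for such iterations. For the hinge risk of bounded data, these bounds leave other choices of query points open. The same authors obtain $O(\sqrt\kappa)$ iterations by a method related to Nesterov's smoothing [7]. It maintains one dual variable per example.

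Smaller exponents are known when the data matrix and its transpose may be multiplied by arbitrary vectors. Karmarkar, O'Carroll and Sidford [8] solve the hard-margin problem to accuracy $\epsilon$ with $\tilde O(\epsilon^{-2/3})$ products, matching a lower bound of Kornowski and Shamir [9]. Liu et al. [10] obtain the analogous rate for least squares. Both correspond to the exponent $1/3$ in our notation, and we make no claim of improving on them in their models. We share with them the use of a bound on the trace of the covariance. Our oracle, however, only sums the examples on one side of a hyperplane.

Our algorithm builds on the center-of-gravity method [11], which can be implemented by sampling [12]. Centroids of log-concave priors appear in learning as Bayes points [13]. Gladin [14] gives a cutting-plane method whose cost adapts to the number of directions it discovers. Line searches have been combined with cutting planes in [15, 16]. Our count of descent steps parallels the analysis of ball-oracle acceleration [17]. The new ingredient is a pair of cheap tests that either produce a cut close to a known vector or certify a descent step.

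## 3 Cutting-Plane Training of SVMs

### 3.1 The 1-Slack Problem and its Oracle

Let $(x_1,y_1),\dots,(x_n,y_n)$ be a training sample with $y_i\in\{-1,1\}$. Put $z_i=y_i\phi(x_i)$, and assume $\|z_i\|^2=K(x_i,x_i)\le1$. We work in the finite-dimensional space $\mathcal F=\mathrm{span}(z_1,\dots,z_n)$. We write $\mathrm{av}[\cdot]$ for the average over $i$, and scalar functions act on $\mathbb R^n$ entrywise.

A label vector $\hat y$ is encoded by its mistakes $a\in\{0,1\}^n$. For any $a\in\mathbb R^n$, let $\bar\Psi(a)=\mathrm{av}[a_iz_i]$. The *general problem* is to minimize

$$P(w)=\tfrac12\|w\|^2+C\max_{a\in\mathcal A}\big[\bar\Delta(a)-\langle w,\bar\Psi(a)\rangle\big],$$

where $0\in\mathcal A\subseteq\{0,1\}^n$, $\bar\Delta(a)\in[0,1]$ and $\bar\Delta(0)=0$. This includes multivariate performance measures [18]. The *binary SVM* is the case $\mathcal A=\{0,1\}^n$ and $\bar\Delta(a)=\mathrm{av}[a]$. Its risk is $\mathrm{av}[(1-\langle w,z_i\rangle)_+]$.

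Given $w$, the *oracle* returns the plane $(\bar\Psi(a),\bar\Delta(a))$ of a maximizing $a$. For the binary SVM, $a_i=\mathbf 1[\langle w,z_i\rangle<1]$. A *span method* keeps its queries and its output in the span of the vectors $\bar\Psi(a)$ received so far. It may be randomized. As in [1], a solution is *$\epsilon$-accurate* if $P(w)\le\min P+C\epsilon$.

Throughout, $C\ge1\ge\epsilon>0$ and
$$L=\lceil A\ln(2\kappa)\rceil$$
for a sufficiently large absolute constant $A$. Inside proofs, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants that do not depend on $A$.

Our algorithms proceed in stages with a scale $h$ that is halved after each stage. Within a stage we put

$$u=w/h,\qquad \kappa_h=C/h,\qquad Q(u)=P(hu)/(Ch).$$

Let $u^*$ minimize $Q$, with value $Q^*$. Since $Q^*\le Q(0)\le1/h$ and $Q$ is strongly convex,

$$0\le Q^*\le\kappa_h,\qquad \|u-u^*\|^2\le2\kappa_h\,(Q(u)-Q^*).\tag{1}$$

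We will always have $\kappa_h\le2L\kappa$. Hence $\ln\kappa_h=O(L)$, and $e^{-L}$ times any fixed power of $L\kappa_h$ is arbitrarily small for large $A$.

The covariance $\Sigma=\mathrm{av}[z_iz_i^T]$ has trace at most one. Suppose a subspace $\mathcal W$ contains its $k$ leading eigenvectors (all of them if $k\ge\dim\mathcal F$), and let $\Pi$ be the projection onto $\mathcal W^\perp$. Then $\|\Pi\Sigma\Pi\|\le1/k$, so Cauchy–Schwarz gives

$$\|\Pi\bar\Psi(a)\|^2\le \mathrm{av}[a^2]/k\qquad\text{for all }a\in\mathbb R^n.\tag{2}$$

### 3.2 Cutting through Gaussian Centroids

Let $\gamma$ be the Gaussian measure on $\mathcal F$ with mean $u_0$ and covariance $\sigma^2I$. Start with $\mathcal K_0=\mathcal F$. The *center* $c_t$ is the mean of $\gamma$ conditioned on $\mathcal K_{t-1}$. A *cut* with normal $G_t$ produces
$$\mathcal K_t=\mathcal K_{t-1}\cap\{p:\langle G_t,p-c_t\rangle\le0\}.$$
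By Grünbaum's inequality for log-concave measures [19], each side of a hyperplane through the mean has mass at least $1/e$. Every cut therefore keeps at least $1/3$ of the mass, and it keeps at most $2/3$ if $G_t\ne0$. By symmetry, $c_t\in u_0+\mathrm{span}(G_1,\dots,G_{t-1})$.

The first lemma says that the centers move slowly.

**Lemma 1.** *For all $t\ge1$ and $\tau\ge0$, we have $\|c_{t+\tau}-c_t\|\le2\sigma\sqrt\tau$.*

*Proof.* Let $p$ have the law of $\gamma$ conditioned on $\mathcal K_{t-1}$, and let $e$ be a unit vector. Every exponential tilt of this law is a Gaussian with covariance $\sigma^2I$ conditioned on a convex set. By the Brascamp–Lieb inequality [20], such a measure has variance at most $\sigma^2$ in every direction. Integrating the second derivative of the log moment generating function gives $\mathbb E\,e^{\beta\langle e,p-c_t\rangle}\le e^{\beta^2\sigma^2/2}$.

The event $p\in\mathcal K_{t+\tau-1}$ has probability at least $3^{-\tau}$. Conditioning on it and applying Jensen's inequality,
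$$\beta\langle e,c_{t+\tau}-c_t\rangle\le\tau\ln3+\beta^2\sigma^2/2.$$
Optimizing over $\beta>0$ and $e$ proves the claim. □

The second lemma bounds the number of cuts. A direction in a chosen subspace costs only a logarithm, however often it is used.

**Lemma 2.** *Suppose that $\|u^*-u_0\|\le B$, and that $\|G_t\|\le\Gamma$ and $\langle G_t,c_t-u^*\rangle\ge1$ for $t=1,\dots,T$. Let $\mathcal W$ be any subspace of dimension at most $D$, where $D\ge1$, and let $\Pi$ project onto $\mathcal W^\perp$. Then*
$$0.4\,T\le\frac{B^2}{2\sigma^2}+D\ln\big(3+6\Gamma\sigma\sqrt D\big)+8\sigma^2\sum_{t\le T}\|\Pi G_t\|^2 .$$

*Proof.* Let $(f_j)$ be an orthonormal basis of $\mathcal W$. Let $\mathcal S$ be the set of all $p$ with $|\langle f_j,p\rangle|\le1/(2\Gamma\sqrt D)$ for all $j$ and $|\langle\Pi G_t,p\rangle|\le1/2$ for all $t$. On $\mathcal S$ we have $\langle G_t,p\rangle\le1$, so $u^*+\mathcal S\subseteq\mathcal K_T$. Since $\mathcal S$ is symmetric, pairing $p$ with $-p$ in the Gaussian density gives
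$$(2/3)^T\ge\gamma(u^*+\mathcal S)\ge e^{-B^2/(2\sigma^2)}\gamma(u_0+\mathcal S).$$

Šidák's inequality [21] states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. For a standard normal $X$, we have
$$\Pr[|X|\le t]\ge\min(t,1)/3,\qquad \Pr[|X|\le t]\ge1-e^{-t^2/2}\ge e^{-2/t^2}.$$
The last step uses $e^{-x}+e^{-1/x}\le\frac1{1+x}+\frac1{1+1/x}=1$. Apply the first bound to the slabs of the $f_j$ and the second to those of the $\Pi G_t$, and take logarithms. □

## 4 Cutting Planes around an Anchor

With ordinary subgradients, (2) and Lemma 2 give about $\sqrt\kappa$ cuts. How can one do better? Suppose that the weights $a$ of each cut are within root-mean-square distance $1/m$ of one of a few reference vectors. The normals of the references can be put into $\mathcal W$. The last term of Lemma 2 then shrinks by a factor $m^2$, and about $\sqrt\kappa/m$ cuts suffice.

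Our references are subgradients of a smoothed objective at a point $u$, the *anchor*. Each costs about $m$ oracle calls. While the anchor is fixed, we try to obtain cuts by small and cheap corrections to its weights. When this fails, the anchor moves, and we will show that this happens only about $\kappa^{1/3}$ times. The total cost is about $\sqrt\kappa/m+m\kappa^{1/3}$, which suggests $m=\kappa^{1/12}$.

### 4.1 Fine and Coarse Weights

Consider a stage for the binary SVM with $h\le1/(2L)$, so that $\kappa_h\ge2L$. Define
$$m=\lceil\kappa_h^{1/12}\rceil,\qquad \eta=1/(mL),\qquad r_i(u)=1/h-\langle u,z_i\rangle .$$
Then $Q(u)=\|u\|^2/(2\kappa_h)+\mathrm{av}[r(u)_+]$.

For $|\vartheta|\le L$, an oracle call at $hu/(1-\vartheta h)$ returns the plane of $a=\mathbf 1[r(u)>\vartheta]$. For any linear combination $a$ of such vectors, we therefore know $\bar\Psi(a)$ and the affine function $p\mapsto\mathrm{av}[a\,r(p)]$.

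Let $\psi$ be the distribution function of the density $\frac12e^{-|r|}$. The *fine weight* is
$$s(r)=\begin{cases}0&r\le-L,\\ \psi(\eta\lceil r/\eta\rceil)&-L<r\le L,\\ 1&r>L.\end{cases}$$
It is a nondecreasing step function with $2mL^2+1$ thresholds. With $S(r)=\int_{-\infty}^rs$, put
$$F(u)=\frac{\|u\|^2}{2\kappa_h}+\mathrm{av}[S(r(u))],\qquad g(u)=\frac u{\kappa_h}-\bar\Psi(s(r(u))).$$
The function $F$ is convex. Its subgradient $g(u)$ costs $O(mL^2)$ calls.

For $\xi$ uniform in $[0,1)$, the *coarse weight* is
$$b(r)=\frac1{10}\sum_{j=-L}^{L-1}e^{-|j+\xi|}\,\mathbf 1[r>j+\xi].$$
It costs only $2L$ calls. Finally, let
$$\rho(r)=\min\{s(r),1-s(r)\}=|s(r)-\mathbf 1[r>0]|,\qquad \omega(r)=e^{-|r|}\,\mathbf 1[|r|\le L-4].$$

**Lemma 3.** *The weights have the following properties.*

*(a) $\rho(r)\le e^{-|r|}$ for all $r$, and $\rho(r)\ge e^{-|r|}/6$ on $(-L,L]$. Hence $\omega\le6\rho$, $|F-Q|\le2$, and $r_+-s(r)r=\rho(r)|r|\le1$.*

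*(b) If $|t|\le1$, then $|s(r+t)-s(r)|=O\big(\omega(r)(|t|+\eta)+e^{-L}\big)$.*

*(c) If $|t|\ge1$ and $|r'-r|\le2$, then $|s(r'+t)-s(r')|$ and $|b(r'+t)-b(r')|$ are both $\Omega(\omega(r))$, for every $\xi$.*

*(d) $0\le s(r)+b(r')-b(r)\le1$ for all $r$, $r'$ and $\xi$.*

*(e) $\mathbb E_\xi|b(r')-b(r)|\le\big|\int_r^{r'}\rho\big|$.*

*Proof.* (a) On $(-L,L]$ we have $\rho(r)=\frac12e^{-|\tilde r|}$ with $|\tilde r-r|\le\eta\le1/2$. Elsewhere $\rho=0$. Also $|S(r)-r_+|\le\int\rho\le2$.

(b) If $|r|\le L-4$, the two rounded arguments differ by at most $|t|+\eta$ and lie within $2$ of $r$. Otherwise $r$ and $r+t$ have the same sign and absolute value at least $L-5$, and (a) applies.

(c) We may assume $|r|\le L-4$ and, by monotonicity, $|t|=1$. The rounded arguments of $s$ then differ by exactly one. The half-open interval between $r'$ and $r'+t$ contains a threshold of $b$. All these points lie within $4$ of $r$.

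(d) It suffices to show $b(r)\le s(r)$ and $b(\infty)-b(r)\le1-s(r)$. For $r\le-L$ we have $b(r)=0$. For $-L<r\le0$ we have $b(r)\le e^r/(10(1-e^{-1}))\le e^r/6\le s(r)$. For $r>0$ we have $b(r)\le1/3\le s(r)$. The second inequality follows in the same way from the ranges $r>L$, $0<r\le L$ and $r\le0$.

(e) The left side is the integral of $e^{-|\vartheta|}/10$ over the part of $[-L,L]$ between $r$ and $r'$. Now use (a). □

### 4.2 Cuts and Moves

For an anchor $u$ and a center $c$, define
$$J(u,c)=\mathrm{av}\big[r(c)_+-s(r(u))\,r(c)\big].$$
This is the amount by which the anchor's plane underestimates the risk at $c$. Once the fine planes at $u$ are known, it costs one call.

Algorithm 1 uses two subroutines.

- `cut(a)` makes a cut through the current center with normal $u/\kappa_h-\bar\Psi(a)$.
- `search(u,c)` minimizes $F$ approximately on the segment $[u,c]$. Let $d=c-u$. If $\langle g(c),d\rangle\le0$, it sets $u_-=u_+=c$. Otherwise it bisects until it has points $u_-,u_+$ on the segment with $\langle g(u_-),d\rangle\le0<\langle g(u_+),d\rangle$ and $\|u_+-u_-\|\le e^{-L}$. It returns $u_+$.

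**Algorithm 1** One stage of anchored cutting-plane training

Set $T=L^5m^5$, $\sigma^2=L^2\kappa_h/T$ and $u=u_0$. Start with an empty record. Repeat the following steps until $T$ cuts have been made, and then return $u$. An iteration ends as soon as it makes a cut or a move.

1. Let $c$ be the current center. Put $\lambda=-\langle g(u),c-u\rangle$ and $\mathbf s=s(r(u))$.
2. If $\lambda\le2$, call `cut`$(\mathbf s)$.
3. *Far test.* If $J(u,c)\ge m\lambda$, call `cut`$\big((1-\frac1m)\mathbf s+\frac1m\mathbf 1[r(c)>0]\big)$.
4. *Near test.* Draw a fresh $\xi$ and put
$$\theta=\frac1{m^3\lambda},\quad \nu=b\big(r(u+\theta(c-u))\big)-b(r(u)),\quad N=\mathrm{av}\big[\nu\,(r(c)-r(u))\big].$$
If $N\ge\lambda$, call `cut`$(\mathbf s+\frac\lambda N\nu)$.
5. *Descent move.* If the record holds a pair $(c^\circ,\lambda^\circ)$ with $\lambda\ge\lambda^\circ/2$, put $R=\max\{m^4,\|c-c^\circ\|\}$, set $u\leftarrow u+\frac{c-c^\circ}{LR\lambda}$, and empty the record.
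6. *Search move.* Otherwise set $u\leftarrow$ `search`$(u,c)$ and replace the record by $(c,\lambda)$.

All vectors in the algorithm are linear combinations of $u_0$ and the planes received. As in the dual algorithm of [1], a kernel is needed only inside the oracle and for inner products between planes. Each centroid is an integral in at most $T$ dimensions, and it can be approximated by sampling [12, 19]. Since we count oracle calls, we take the centroids to be exact.

## 5 Theoretical Analysis

We first treat the general problem, which needs only Section 3. We then analyze Algorithm 1 and finish with lower bounds.

### 5.1 General Label Sets and Losses

**Theorem 1.** *Let $K(x_i,x_i)\le1$ and $C\ge1\ge\epsilon>0$. A deterministic span method finds an $\epsilon$-accurate solution of the general problem with $O(\sqrt\kappa\log^3(2\kappa))$ oracle calls.*

*Proof.* Start from $w=0$ and $h=1/2$, and stop after the first stage with $h\le\epsilon$. It suffices that each stage turns a point $u_0$ with $Q(u_0)\le Q^*+2$ into one with $Q\le Q^*+1$.

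Put $\sigma^2=\sqrt{\kappa_h}/L^2$ and $T=\lceil L^3\sqrt{\kappa_h}\rceil$. At each center, one call gives $Q(c_t)$ and a subgradient $G_t=c_t/\kappa_h-\bar\Psi(a_t)$. Cut with $G_t$, and return the best of the $T$ centers.

If the stage fails, convexity gives $\langle G_t,c_t-u^*\rangle\ge1$ for all $t$. By (1) we can take $B^2=4\kappa_h$, and $\|u_0\|=O(\kappa_h)$. Lemma 1 gives $\|c_t-u_0\|^2\le8L\kappa_h$, so $\Gamma=O(\sqrt L)$. Let $\mathcal W$ be spanned by $u_0$ and the $k=\lceil\sqrt{\kappa_h}\rceil$ leading eigenvectors of $\Sigma$. By (2),
$$\|\Pi G_t\|^2\le2/k+16L/\kappa_h.$$
All three terms in Lemma 2 are now $O(T/L)$, which is impossible for large $A$. The costs of the stages grow geometrically, and $\kappa_h\le2\kappa$. □

### 5.2 Binary SVMs

The next theorem is the main result.

**Theorem 2.** *Let $K(x_i,x_i)\le1$ and $C\ge1\ge\epsilon>0$. A randomized span method makes*
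$$O\big(\kappa^{5/12}\log^7(2\kappa)\big)$$
*oracle calls and, with probability at least $0.99$, returns an $\epsilon$-accurate solution of the binary SVM.*

The proof uses four more lemmas. The first explains what a failed far test reveals: the examples near the hinge cannot change their margins by much on the way to $c$.

**Lemma 4.** *For every $u'$ on the segment $[u,c]$,*
$$\mathrm{av}\big[\rho(r(u'))\,|r(c)-r(u')|\big]\le J(u,c)+2.$$

*Proof.* Fix an example, and write $r,r',r''$ for its values at $u,u',c$. Since $r''_+-s(r')r''\ge\rho(r')|r''|$ and $\rho(r')|r'|\le1$, the left side is at most $J(u',c)+1$.

The example contributes $(s(r)-s(r'))r''$ to $J(u',c)-J(u,c)$. This can be positive only if $r\le r'\le r''<0$ or $r\ge r'\ge r''>0$. In both cases it is at most $\rho(r')|r'|\le1$. □

The second lemma shows that the cuts are valid and close to the anchor's plane.

**Lemma 5.** *Every cut of Algorithm 1 has weights $a\in[0,1]^n$, and its normal $G$ satisfies*
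$$\langle G,c-u^*\rangle\ge Q(u)-Q^*-3.$$
*Define the deviation of an iteration as $\mathrm{av}[(a-\mathbf s)^2]$ if it makes a cut, and as zero otherwise. Given the earlier iterations, the expected deviation is at most $4/m^2$.*

*Proof.* The range of $a$ is clear in Steps 2 and 3. In Step 4 it follows from Lemma 3(d), because $0<\lambda/N\le1$. Consequently the affine function
$$\ell_a(p)=\frac{\|u\|^2}{2\kappa_h}+\frac{\langle u,p-u\rangle}{\kappa_h}+\mathrm{av}[a\,r(p)]$$
is a minorant of $Q$ with gradient $G$. Thus $\langle G,c-u^*\rangle\ge\ell_a(c)-Q^*$. By Lemma 3(a), $\ell_{\mathbf s}(u)\ge Q(u)-1$, so
$$\ell_a(c)\ge Q(u)-1-\lambda+\mathrm{av}[(a-\mathbf s)\,r(c)].$$

We must show that the last average is at least $\lambda-2$. In Step 2 it is zero and $\lambda\le2$. In Step 3 it equals $J(u,c)/m\ge\lambda$.

In Step 4, let $u'=u+\theta(c-u)$ and $V=r(c)-r(u)$. Each threshold $\vartheta$ that example $i$ crosses between $u$ and $u'$, in either direction, contributes at least $-|\vartheta|e^{-|\vartheta|}/10$ to $\nu_ir_i(u')$. Summing over the thresholds gives $\nu_ir_i(u')\ge-1$. As $r(c)=r(u')+(1-\theta)V$,
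$$\tfrac\lambda N\,\mathrm{av}[\nu\,r(c)]\ge-1+(1-\theta)\lambda\ge\lambda-2.$$

The deviation is zero in Step 2 and at most $1/m^2$ in Step 3. In Step 4 it is at most $\mathrm{av}[|\nu|]$. That step is reached only if $\lambda>2$ and $J(u,c)<m\lambda$, and $\xi$ is drawn afterwards. In particular $\theta\le1/2$. Lemmas 3(e) and 4 give
$$\mathbb E_\xi\,\mathrm{av}[|\nu|]\le\int_0^\theta\mathrm{av}\big[\rho(r(u)+tV)\,|V|\big]dt\le\int_0^\theta\frac{m\lambda+2}{1-t}\,dt\le4\theta m\lambda=\frac4{m^2}.\qquad\square$$

The third lemma is the key step. When both tests fail at two centers, the difference of these centers is a direction of low curvature.

**Lemma 6.** *For all values of the random offsets, a descent move decreases $F$ by at least $1/(2LR)$.*

*Proof.* Let $u$ be the anchor before the move. It was produced by `search`$(u^\circ,c^\circ)$ from an earlier anchor $u^\circ$, in the iteration that recorded $(c^\circ,\lambda^\circ)$. Write
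$$\omega=\omega(r(u)),\qquad V=r(c)-r(u),\qquad V^\circ=r(c^\circ)-r(u).$$

*The current center.* Both tests have just failed. We claim that
$$\mathrm{av}[\omega|V|]=O(m\lambda),\qquad \mathrm{av}\big[\omega|V|\,\mathbf 1[|V|\ge m^3\lambda]\big]=O(\lambda).\tag{3}$$
The first bound follows from Lemma 4 and $J(u,c)<m\lambda$. For the second, note that $\nu_iV_i\ge0$ for all $i$. If $|V_i|\ge m^3\lambda$, then $\theta|V_i|\ge1$, so $|\nu_i|=\Omega(\omega_i)$ by Lemma 3(c). Now use $\mathrm{av}[\nu V]=N<\lambda$.

*The recorded center.* We claim the same bounds for $c^\circ$, still weighted at the present anchor:
$$\mathrm{av}[\omega|V^\circ|]=O(m\lambda^\circ),\qquad \mathrm{av}\big[\omega|V^\circ|\,\mathbf 1[|V^\circ|\ge m^3\lambda^\circ]\big]=O(\lambda^\circ).\tag{4}$$
The first follows from Lemma 4, because $u\in[u^\circ,c^\circ]$ and $J(u^\circ,c^\circ)<m\lambda^\circ$.

For the second, let $Y=r(c^\circ)-r(u^\circ)$. Since $|V_i^\circ|\le|Y_i|$, it suffices to prove the bound with $Y$ in place of $V^\circ$. Let $u_-$ be the lower point of the search, and split the examples into two groups.

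- Suppose $|r_i(u_-)-r_i(u^\circ)|<1$. Then $r_i(u^\circ)$ is within $2$ of $r_i(u)$. By Lemma 3(c), the argument for (3) applies to the near test that failed at $u^\circ$. This group contributes $O(\lambda^\circ)$.
- Suppose $|r_i(u_-)-r_i(u^\circ)|\ge1$. Lemma 3(c) with $r'=r_i(u_-)$ gives $\omega_i=O(|s(r_i(u_-))-s(r_i(u^\circ))|)$. This difference of weights has the sign of $Y_i$ for every $i$. Up to a constant factor, the group therefore contributes at most
$$\mathrm{av}\big[(s(r(u_-))-s(r(u^\circ)))\,Y\big]\le\langle g(u_-)-g(u^\circ),\,c^\circ-u^\circ\rangle\le\lambda^\circ.$$

This proves (4).

*The move.* Let $v=c-c^\circ$ and $U=V-V^\circ$. Then $U_i=-\langle v,z_i\rangle$, so $|U_i|\le R$. Comparing $|U_i|$ with the larger of $|V_i|$ and $|V_i^\circ|$ gives
$$U_i^2\le4\min\{V_i^2,R|V_i|\}+4\min\{(V_i^\circ)^2,R|V_i^\circ|\}.$$
We split these terms at the thresholds in (3) and (4), and use $\lambda^\circ\le2\lambda$, $\lambda>2$ and $R\ge m^4$. The result is
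$$\mathrm{av}[\omega|U|]=O(m\lambda),\qquad \mathrm{av}[\omega U^2]=O(m^4\lambda^2+R\lambda)=O(R\lambda^2).$$

The search guarantees $\langle g(u),c^\circ-u\rangle\ge0$, and hence $\langle g(u),v\rangle\le-\lambda$. Let $\alpha=1/(LR\lambda)$, so that $\alpha|U_i|\le1$. Convexity and Lemma 3(b) give
$$\begin{aligned}F(u+\alpha v)-F(u)&\le\alpha\langle g(u+\alpha v),v\rangle\\&\le-\alpha\lambda+\frac{\alpha^2R^2}{\kappa_h}+O\big(\alpha^2R\lambda^2+\alpha\eta m\lambda+e^{-L}\big).\end{aligned}$$

Both $\alpha^2R\lambda^2$ and $\alpha\eta m\lambda$ equal $\alpha\lambda/L$. By Lemma 1, $R\le\max\{m^4,2L\sqrt{\kappa_h}\}$. Since $m^4\le16\kappa_h$ and $\kappa_h\ge2L$,
$$\frac{\alpha^2R^2}{\kappa_h}\le\alpha\lambda\,\frac R{L\kappa_h}=O\Big(\frac{\alpha\lambda}{\sqrt L}\Big).$$
The term $e^{-L}$ is negligible compared with $\alpha\lambda=1/(LR)$. For large $A$, the decrease is at least $\alpha\lambda/2$. □

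The last lemma combines this descent with the slow movement of the centers.

**Lemma 7.** *If $Q(u_0)\le Q^*+2L$, then Algorithm 1 makes $O(L^3m^4)$ moves. Between any two times, $F(u)$ increases by at most $1$. All cuts have $\|G\|\le4$.*

*Proof.* Call a maximal run of search moves, together with the descent move that ends it, a *cycle*. Cuts may occur between these moves, and the last cycle may be incomplete.

As long as $F(u)\le F(u_0)+1$, we have $Q(u)\le Q^*+2L+5\le3\kappa_h$. Hence $\|u\|\le\sqrt6\,\kappa_h$, and both $g(u)$ and all cut normals have norm at most $4$. With Lemma 1 this gives $\lambda=O(L\kappa_h)$.

Each search move in a cycle, other than the first, at least halves the recorded $\lambda$. Since moves have $\lambda>2$, a cycle contains $O(L)$ search moves. In a search from $u$, convexity gives $F(u_-)\le F(u)$, so the move increases $F$ by only $O(e^{-L})$. By Lemma 6, a complete cycle therefore decreases $F$ by at least $1/(4LR)$. Induction over the moves shows that $F$ never rises by more than $O(Le^{-L})\le1$. This proves the last two claims.

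Let $R_1,\dots,R_q$ be the values of $R$ in the first $q$ descent moves. Since $F(u_0)-\min F\le2L+4$, we have $\sum_j1/R_j\le12L^2$. The periods between a descent move and the search move before it are disjoint, and they contain at most $T$ cuts in total. Lemma 1 thus gives
$$\sum_jR_j^2\le qm^8+4\sigma^2T\le qm^8+4L^2m^{12}.$$
By Hölder's inequality,
$$q^3\le\Big(\sum_j\frac1{R_j}\Big)^2\sum_jR_j^2\le144L^4\big(qm^8+4L^2m^{12}\big).$$
Hence $q=O(L^2m^4)$, and there are $O(L^3m^4)$ moves. □

*Proof of Theorem 2.* Start from $w=0$ and $h=1/(2L)$. Run Algorithm 1 at each scale, and stop after the first stage with $Lh\le\epsilon$. There are at most $L$ stages, and $\kappa_h\le2L\kappa$ in all of them.

We show that if $Q(u_0)\le Q^*+2L$, then the stage returns $u$ with $Q(u)\le Q^*+L$ with probability at least $1-L^{-4}$. The hypothesis holds in the first stage because $Q(0)=2L$. Halving $h$ doubles $Q-Q^*$, so each successful stage establishes it for the next. The final error in $P$ is then at most $ChL\le C\epsilon$.

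By Lemma 7, the stage has at most $2T$ iterations. By Lemma 5 and Markov's inequality, their deviations sum to at most $8L^4T/m^2$ with probability at least $1-L^{-4}$. Assume this event, and suppose that the output has $Q(u)>Q^*+L$. By Lemmas 3(a) and 7, every anchor then had $Q\ge Q^*+L-5$. Lemma 5 gives $\langle G_t,c_t-u^*\rangle\ge L-8\ge1$ for all cuts.

We apply Lemma 2 with $B^2=4L\kappa_h$ and $\Gamma=4$. Let $\mathcal W$ be spanned by the $k=L^3m^5$ leading eigenvectors of $\Sigma$ and by the vectors $g(u)$ of all anchors. By Lemma 7 we can take $D=O(L^3m^5)$. Each normal has the form $g(u)-\bar\Psi(a-\mathbf s)$, so (2) bounds $\|\Pi G_t\|^2$ by the deviation divided by $k$. Since $\sigma^2/(km^2)=\kappa_h/(L^6m^{12})\le L^{-6}$, we obtain
$$0.4\,T\le\frac{2T}L+O(L^4m^5)+\frac{64T}{L^2}=O\Big(\frac TL\Big).$$
This is a contradiction for large $A$. The total failure probability is at most $L^{-3}\le0.01$.

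It remains to count the calls. The tests cost $O(L)$ per iteration. A move needs $O(L)$ evaluations of $g$, each of which costs $O(mL^2)$. A stage therefore costs
$$O(LT)+O(L^3m^4)\cdot O(mL^3)=O(L^6m^5)=O(L^6\kappa_h^{5/12}).$$
The sum over the stages is $O(L^7\kappa^{5/12})$. This budget can be exceeded only after a failed stage, in which case we stop. □

Theorem 2 also applies to CPSP once its basis is fixed. As shown in the proof of Theorem 1 of [1], the remaining problem is a binary SVM on the projected feature vectors, whose norms are still at most one. Using Algorithm 1 for this phase replaces the $O(k_{max}+\kappa)$ planes of that theorem by $k_{max}+\tilde O(\kappa^{5/12})$. Accuracy is then measured within the span of the basis.

### 5.3 Lower Bounds

The first construction below adapts the Hadamard example of [6]. The second realizes the classical chain construction [5] with hinge losses.

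**Theorem 3.** *Let $C\ge16$ and $0<\epsilon\le1/128$. There are instances with $\|z_i\|\le1$ on which every span method needs*

*(a) more than $\sqrt\kappa/6$ calls for the general problem, and*

*(b) more than $\kappa^{1/3}/8$ calls for the binary SVM,*

*before it can return an $\epsilon$-accurate solution.*

*Proof.* (a) Let $d$ be the largest power of two with $d\le\sqrt\kappa/3$. The vectors $z_i$ are $\pm e_1,\dots,\pm e_d$, where the $e_j$ are orthonormal. Row $j$ of a $d\times d$ Hadamard matrix selects one vector from each pair, which defines $a_j\in\{0,1\}^{2d}$. Let $\mathcal A=\{0,a_1,\dots,a_d\}$ and $\bar\Delta(a_j)=1$. The vectors $\bar\Psi(a_j)$ are orthogonal, with squared norm $1/(4d)$.

After fewer than $d$ calls, the output is orthogonal to some $\bar\Psi(a_j)$, so $P\ge C$. On the other hand, $C\le4d^2$, and $w=\frac Cd\sum_j\bar\Psi(a_j)$ has
$$P(w)=C-\frac{C^2}{8d^2}<C-C\epsilon.$$

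(b) Let $d=\lfloor\kappa^{1/3}/8\rfloor\ge1$, and let $e_0,\dots,e_{d+1}$ be orthonormal. We use the $2d$ vectors
$$z_j^\pm=\tfrac12e_0\pm\tfrac12(e_j-e_{j+1}),\qquad j=1,\dots,d,$$
together with $2d$ copies of
$$z_0=-\Big(\frac14-\frac4C\Big)e_0+\frac1{4d}e_1.$$
All have norm at most one. Bound the hinge loss of $z_j^+$ below by zero, and every other hinge loss by its linear piece. The sum telescopes to
$$P(w)\ge\tfrac12\|w\|^2-2w_0+\frac{3C}4-\frac C{8d}\,w_{d+1}.\tag{5}$$
In particular, $P(w)\ge3C/4-2$ whenever $w_{d+1}=0$.

Now take $w_0=2$ and $w_1=\dots=w_{d+1}=C/(8d(d+1))$. All $z_j^\pm$ have margin exactly one. The margin of $z_0$ is at most $C/(32d^3)\le1$, because $d^3\ge\kappa/4096\ge C/32$. So (5) holds with equality, and
$$P(w)=\frac{3C}4-2-\frac{C^2}{128d^2(d+1)}\le\frac{3C}4-2-2C\epsilon.$$
Every $\epsilon$-accurate solution therefore has $w_{d+1}\ne0$.

Suppose a query lies in $\mathrm{span}(e_0,\dots,e_t)$. For $j>t$, the examples $z_j^+$ and $z_j^-$ have equal margins, so the oracle selects both or neither. Their sum is $e_0$. The returned vector thus lies in $\mathrm{span}(e_0,\dots,e_{t+1})$. By induction, reaching the coordinate $e_{d+1}$ takes at least $d+1$ calls. □

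## 6 Conclusions

We showed that a binary SVM with a bounded kernel can be trained, with high probability, from $\tilde O((C/\epsilon)^{5/12})$ most violated constraints. The boundedness of the feature vectors alone gives the exponent $1/2$, which is optimal for span methods with general label sets and losses. The further gain uses the fact that the hinge risk is a sum over examples, so that two cheap tests either yield a cut or bound the curvature.

Two questions remain open. The first is whether the exponent $1/3$ can be attained with this oracle. The second is whether the centroid can be replaced by something as cheap as the quadratic program of the 1-slack algorithm, so that the savings in planes also reduce training time.
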